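\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Overlapping Tomography by Counting Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One round of a many-qubit experiment can read out every qubit in its own Pauli basis. Cotler and Wilczek gave concrete protocols which determine all $k$-qubit reduced density matrices of an $n$-qubit state in $e^{\mathcal{O}(k)}\log^2(n)$ such rounds. For general $k$, constructing the measurement schedule has relied on perfect hash families, on derandomization, or on codes. We specify a schedule by a single formula, and prove it correct by counting roots of polynomials. The $\log^2(n)$ term in our bound is independent of the desired accuracy. The simplification concerns the theorem together with its deterministic protocol; when the bases may be drawn at random, the known proof remains shorter.
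\end{abstract}

\maketitle

\section{Introduction}

Quantum devices now hold far more qubits than full tomography can handle. Yet energies, correlation functions and few-body entanglement depend only on small subsystems, and each parallel readout carries information about all of those subsystems at once. Which basis should each qubit be given in each round, so that no subsystem is neglected?

Cotler and Wilczek \cite{CW} answered this question with quantum overlapping tomography (QOT). Their theorem provides a fixed, efficiently computable schedule of $e^{\mathcal{O}(k)}\log^2(n)$ rounds of single-qubit Pauli measurements which determines every $k$-qubit reduced density matrix of an $n$-qubit state. For $k=2$ their schedule comes from binary expansions. For larger $k$ they import constructions of perfect hash families \cite{AYZ,NSS}. The independent construction of \cite{BBO} is self-contained, but its power of $\log(n)$ grows with $k$.

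It was soon found that uniformly random bases do the job in $e^{\mathcal{O}(k)}\log(n)$ rounds \cite{EHF,HKP1,Yu}. To construct a fixed schedule from this, one averages a bound on the failure probability over the random bases, and then chooses the bases one at a time by the method of conditional expectations \cite{HKP2}. That algorithm keeps track of every target observable, and there are at least $3^k\binom{n}{k}$ of them. Schedules can also be taken from the literature on covering arrays \cite{Hansenne,Ma}. Closest to the present work are the almost $k$-wise independent sample spaces of \cite{NN,AGHP}. These are built by composing a small-bias generator with an error-correcting code, and are analyzed with a Fourier argument.

Here we need none of these tools. We label the qubits by distinct irreducible polynomials, and read their bases off the \textit{reciprocals} of the labels. The result is as follows.

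\textit{Let $n\geq 2$, $1\leq k\leq n$ and $0<\varepsilon,\delta<1$, and put $\ell=\lceil\log_2(n)\rceil$. The schedule in Eqn.~\eqref{eq:rule} below consists of}
\begin{equation}
\label{eq:main}
T<36\max\left\{9^k k^2\ell^2,\ \frac{3^k}{\varepsilon^2}\log\frac{2(4n)^k}{\delta}\right\}
\end{equation}
\textit{rounds of single-qubit Pauli measurements. For any $n$-qubit state, with probability at least $1-\delta$, its outcomes determine all Pauli expectation values of all $k$-qubit reduced density matrices to within $\varepsilon$.}

For constant $\delta$ this is at most $e^{\mathcal{O}(k)}(\log^2(n)+\log(n)/\varepsilon^2)$. It therefore implies the bound $e^{\mathcal{O}(k)}\log^2(n)/\varepsilon^2$ of \cite{CW}, with the same measurements and the same notion of accuracy.

This is the simplest proof we know that actually constructs the schedule. If one asks only that a schedule exist, or accepts a random one, then we do not improve on the random-basis argument, which is shorter than ours and saves a logarithm.

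The ingredients have clear precedents. Indexing samples by two field elements, counting roots in one and taking a dot product with the other, is the idea of the powering construction of Alon, Goldreich, H\aa stad and Peralta \cite{AGHP}, which also leads to size $e^{\mathcal{O}(k)}\log^2(n)$. Clearing denominators in a sum of reciprocals is how one bounds the distance of a Goppa code \cite{Goppa}. Passing from independent vectors to balanced designs is classical \cite{Rao}, and is used for covering arrays in \cite{SMC}. Our contribution is to combine these so that the construction takes one step. We have not seen the resulting formula elsewhere.

We first recall how tomography reduces to a covering condition, and then give the algebraic argument which meets that condition. Those two sections and the short Appendix contain the entire proof. The remaining sections illustrate the protocol for $k=2$, comment on general $k$, and estimate its experimental cost.

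\section{Review of Pauli Tomography}
\label{sec:review}

A \textit{setting} assigns one of the Pauli operators $X,Y,Z$ to each of the $n$ qubits. In a \textit{round}, we prepare a fresh copy of the state $\rho$, measure it according to a setting, and record $n$ outcomes $\pm1$.

For a set $S$ of $k$ qubits, the reduced density matrix is
\begin{equation}
\label{eq:pauli}
\rho_S=\frac{1}{2^k}\sum_{P\in\{\mathbf{1},X,Y,Z\}^{\otimes S}}\tr(P\rho)\,P\,.
\end{equation}
Suppose a setting agrees with $P$ on the support of $P$, i.e.\ on the qubits where $P$ is not the identity. Then the product of the outcomes on that support is a sign with mean $\tr(P\rho)$. We estimate $\tr(P\rho)$ by averaging this sign over all such rounds.

By a \textit{pattern} we mean a set of $k$ qubits together with a choice of $X$, $Y$ or $Z$ for each of them. As in \cite{CW}, Hoeffding's inequality and a union bound (see the Appendix) show that all of the estimates are within $\varepsilon$, with probability at least $1-\delta$, provided that every pattern appears in at least
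\begin{equation}
\label{eq:M}
M=\frac{2}{\varepsilon^2}\log\frac{2(4n)^k}{\delta}
\end{equation}
rounds. Our task is to write down a short schedule with this property.

\section{Algebraic Argument}
\label{sec:argument}

Identify $X,Y,Z$ with the elements $0,1,2$ of $\F_3$. Label the qubits by distinct monic irreducible polynomials $p_1,\dots,p_n\in\F_3[t]$ of degree at most $\ell$. There are enough labels: each of the $3^\ell$ elements of $\F_{3^\ell}$ is a root of such a polynomial, and each polynomial has at most $\ell$ roots, so there are at least $3^\ell/\ell\geq2^\ell\geq n$ of them.

Let $q=3^r\geq 2\cdot3^k k\ell$. Choosing a basis, we regard the elements of the field $\F_q$ as vectors in $\F_3^r$, with the usual dot product. The schedule has one round for each pair $(a,b)\in\F_q\times\F_q$. In that round, qubit $j$ is measured in the basis
\begin{equation}
\label{eq:rule}
\boxed{\;\left\langle b\,,\,\frac{1}{p_j(a)}\right\rangle\in\F_3\;}
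\end{equation}
where $\langle\,\cdot\,,\cdot\,\rangle$ is the dot product and we read $1/0$ as $0$.

Fix a set $S$ of $k$ qubits. Call $a$ \textit{good} if the $k$ vectors $1/p_j(a)$, for $j\in S$, are linearly independent over $\F_3$. For a good $a$, Eqn.~\eqref{eq:rule} restricted to $S$ is a linear map of rank $k$ in the variable $b$. So as $b$ varies, each of the $3^k$ patterns on $S$ appears exactly $q/3^k$ times.

How many values of $a$ are not good? Put $D=\prod_{j\in S}p_j$. Clearing denominators, we see that any such $a$ is a root of one of the $3^k$ polynomials
\begin{equation}
\label{eq:polys}
D\qquad\text{and}\qquad\sum_{j\in S}c_j\,\frac{D}{p_j}\,,\quad 0\neq c\in\F_3^S\,.
\end{equation}
None of these is the zero polynomial, because if $c_j\neq0$ then $p_j$ divides every term of the sum except the $j$th. Each has degree at most $k\ell$. Hence at most $3^k k\ell\leq q/2$ values of $a$ are not good, and every pattern appears in at least
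\begin{equation}
\label{eq:hits}
\frac{q}{2}\cdot\frac{q}{3^k}
\end{equation}
rounds.

To finish, take $q$ to be the smallest power of $3$ with
\begin{equation}
\label{eq:q}
q^2\geq\max\left\{(2\cdot3^k k\ell)^2,\ 2\cdot3^k M\right\}.
\end{equation}
Then every pattern appears at least $M$ times. The number of rounds $T=q^2$ is less than nine times the right-hand side, which is Eqn.~\eqref{eq:main}. This completes the proof.

\section{The Protocol for $k=2$}

For pairs of qubits the procedure reads as follows.
\\ \\
\textbf{Step 1:} Choose the labels $p_1,\dots,p_n$, and the smallest power $q$ of $3$ with $q\geq36\ell$ and $q^2\geq18M$.
\\ \\
\textbf{Step 2:} For each $(a,b)\in\F_q\times\F_q$, measure one copy of $\rho$ in the setting given by Eqn.~\eqref{eq:rule}.
\\ \\
\textbf{Step 3:} For each pair of qubits, form the $15$ averages described in Section~\ref{sec:review} and insert them into Eqn.~\eqref{eq:pauli}. There is no need to know which values of $a$ were good.
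\\

The mechanism is already visible in a field too small for Step 1. Take three qubits with labels $t$, $t+1$ and $t+2$, and let $\F_9=\F_3[i]$ with $i^2=-1$. At $a=i$ the reciprocals are $2i$, $2+i$ and $1+i$, that is, the vectors $(0,2)$, $(2,1)$ and $(1,1)$. Any two of these are independent. The nine values of $b$ give the settings
\begin{equation}
\begin{matrix}
XXX & XZY & XYZ\\
ZYY & ZXZ & ZZX\\
YZZ & YYX & YXY
\end{matrix}
\end{equation}
in which each pair of qubits sees each of its nine patterns once. With many qubits a given $a$ may fail for some pairs, but each pair is served by at least half of the values of $a$.

\section{The Protocol for Arbitrary $k$}
\label{sec:general}

The same steps apply for every $k$, with $q$ taken from Eqn.~\eqref{eq:q} and with $4^k-1$ averages per subsystem. The labels and the rule stay the same. We add three comments, none of which is needed for Eqn.~\eqref{eq:main}.

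First, the schedule is cheap to compute. There are $\mathcal{O}(n^2)$ polynomials of degree at most $\ell$ over $\F_3$, so the labels can be found by trial division in time polynomial in $n$. A polynomial defining $\F_q$ is found likewise in time polynomial in $q$. Each basis then costs one evaluation, one inversion and one dot product. The total time is $e^{\mathcal{O}(k)}\,\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$, and the $\binom{n}{k}$ subsystems are never enumerated.

Second, our schedule may use a new setting in nearly every round, whereas that of \cite{CW} repeats $e^{\mathcal{O}(k)}\log(n)$ settings. This feature can be recovered by the standard greedy covering argument \cite{Lovasz}, at the price of enumerating the patterns. By Eqn.~\eqref{eq:hits} and averaging, some setting in our schedule contains at least a fraction $1/(2\cdot3^k)$ of any given collection of patterns. Select such a setting, discard the patterns it contains, and repeat. There are at most $(3n)^k$ patterns, so none remains after $\lceil2\cdot3^k k\log(3n)\rceil$ selections. Running each selected setting $\lceil M\rceil$ times meets the condition of Section~\ref{sec:review}.

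Third, the argument applies to $d$-level systems. Replace $X,Y,Z$ by a basis of $d^2-1$ traceless Hermitian matrices of operator norm one. Replace $3$ by a prime $s\geq d^2-1$, and fix any map from $\F_s$ onto that basis. Section~\ref{sec:argument} is otherwise unchanged. Products of outcomes still lie in $[-1,1]$, and $(4n)^k$ becomes $(d^2n)^k$ in the union bound.

\section{Experimental Cost}

Consider the benchmark of \cite{CW}, with $n=1024$, $k=2$, $\varepsilon=0.05$ and $\delta=0.03$. Here $\ell=10$ and $M<16{,}700$, and Eqn.~\eqref{eq:q} gives $q=729$. The schedule has $531{,}441$ rounds, against about one million in \cite{CW}. At the rate of four rounds per second assumed there, it would run for about 37 hours.

This estimate supposes that the bases can be changed freely between rounds. The protocol of \cite{CW} needs only 63 distinct settings for this example, and optimized covering arrays need fewer \cite{Hansenne}. Those designs are preferable when switching is slow.

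\section{Summary and Discussion}

A deterministic protocol for overlapping tomography follows from two elementary facts. Reciprocals of distinct monic irreducible polynomials are linearly independent, and a nonzero polynomial has few roots. The second fact ensures that the independence survives evaluation at most points. At each such point, $q$ rounds of the schedule carry out an ordinary, exactly balanced tomography of the subsystem.

The square in $\log^2(n)$ arises because $a$ and $b$ range over the same field. Once $1/\varepsilon^2$ exceeds a constant times $3^k k\log(n)$, the second term of Eqn.~\eqref{eq:main} dominates, and the schedule matches the $\mathcal{O}(3^k k\log(n)/\varepsilon^2)$ guarantee for random bases \cite{EHF}. It would be interesting to find an equally short formula which achieves a single logarithm at constant accuracy.

\section*{Appendix: The Statistical Estimate}

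We use Hoeffding's inequality \cite{Hoeffding} in the following form. If $W_1,\dots,W_m$ are independent random variables in $[-1,1]$ with common mean $\mu$, then
\begin{equation}
\Pr\left[\,\left|\frac1m\sum_{h=1}^m W_h-\mu\right|>\varepsilon\right]\leq2e^{-m\varepsilon^2/2}\,.
\end{equation}

Suppose every pattern appears in at least $M$ rounds, and let $P\neq\mathbf{1}$ be a Pauli string supported on at most $k$ qubits. Since $P$ can be extended to a pattern, the number $m$ of rounds which agree with $P$ on its support is at least $M$. These rounds are fixed in advance and use separate copies of $\rho$, so the signs they produce are independent, each with mean $\tr(P\rho)$. By Eqn.~\eqref{eq:M}, their average errs by more than $\varepsilon$ with probability at most $\delta/(4n)^k$. There are at most $4^k\binom{n}{k}\leq(4n)^k$ such strings, so the probability that any estimate errs by more than $\varepsilon$ is at most $\delta$.

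The guarantee can also be stated in trace norm. Let $\hat\rho_S$ be obtained by inserting the estimates into Eqn.~\eqref{eq:pauli}, with $\tr(\rho)=1$. When all estimates are within $\varepsilon$, the Cauchy--Schwarz inequality and the orthogonality of Pauli strings give
\begin{equation}
\|\hat\rho_S-\rho_S\|_1^2\leq2^k\,\|\hat\rho_S-\rho_S\|_2^2\leq4^k\varepsilon^2
\end{equation}
for every $S$. Replacing $\varepsilon$ by $\varepsilon/2^k$ thus gives trace-norm error $\varepsilon$, and multiplies the bound in Eqn.~\eqref{eq:main} by at most $4^k$.

\end{document}
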